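# Random Features Hopfield Networks trained on sparse mixtures at small load reveal their features in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hopfield Network that stores mixtures of hidden random features can develop attractors at the features, but its dynamics needs a cue to reach them. We show that the features can be computed without a cue when the mixtures are sparse and the load is small. Let each of $P$ examples on $N$ neurons mix $L$ out of $D\ge\sqrt N$ features, with $L\ge3$ odd and fixed. Suppose that $P/N$ is below a small constant and that $\lambda=LP/D$ lies between a large constant and $O(\ln N)$; this allows $D$ proportional to $N$. We construct a polynomial-time algorithm that reads only the Hebbian couplings. With high probability it recovers, up to signs, all but a fraction $e^{-\lambda/2}$ of the examples exactly, and the features with error rate at most $\lambda^{O(1)}e^{-m\lambda}$, where $m$ is the overlap of an example with one of its features. At fixed $\lambda$ no estimator has expected error below $\frac12e^{-m\lambda}-o(1)$, even with access to the examples. For $D$ up to a small multiple of $N/\ln N$, exact recovery has a sharp threshold at $m\lambda=\ln(ND)$, and the algorithm attains it.

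---

The Hebb rule compresses a set of examples into the couplings of a Hopfield Model [1]. If the examples are built from hidden features, the features can become attractors [2]. Kalaj et al. [3] found that sparse mixtures absent from the training set can become attractors too. They also pointed out a limitation. A random initial state falls into a spin-glass state, and no method was available for locating the learned features without prior information about them.

Locating them is a matrix factorization problem of extensive rank. The semidefinite algorithm of Kueng and Tropp [4] factorizes a Hebb matrix in polynomial time, under a condition that forces the rank to be $O(\sqrt N)$. Message passing has been analyzed at low rank [5]. At extensive rank, the decimation scheme of Camilli and Mézard [6] relies on a ground-state search with no polynomial guarantee, and factorization with independent entries has been argued to be hard [7]. Procedures that disentangle mixtures have been tested numerically [8]. Efficient algorithms are known when the factor itself is sparse [9], or when the individual examples are observed [10].

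In this work we remove the limitation for the sparse model of Ref. [3], in a region of its phase diagram where $P$ and $D$ are both proportional to $N$. We also prove a lower bound, which shows how accurately the features can be found by any method.

***Random Features Hopfield Model.*** The features $f_1,\dots,f_D$ are the columns of a uniformly random matrix $F\in\{\pm1\}^{N\times D}$. The coefficient vectors $c_1,\dots,c_P$ are independent, and each has $L$ uniformly placed non-zero entries with uniform signs. The examples and the couplings are

$$\xi_\nu=\operatorname{sign}(Fc_\nu),\qquad J_{ij}=\frac1N\sum_{\nu=1}^P\xi_{\nu i}\xi_{\nu j}.\tag{1}$$

We fix an odd $L\ge3$ and write $\alpha=P/N$, $\alpha_D=D/N$ and

$$\lambda=\frac{LP}{D},\qquad m=2^{1-L}\binom{L-1}{(L-1)/2}\le\frac12 .$$

Thus $\lambda$ is the mean number of examples containing a given feature. The *error* $\operatorname{err}(\hat F)$ of an estimate $\hat F\in\{\pm1\}^{N\times D}$ is its fraction of wrong entries, minimized over permutations and sign changes of the columns.

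We write w.h.p. for "with probability tending to one as $N\to\infty$". Running time is counted in real arithmetic, with matrix diagonalization and Gaussian sampling as primitives.

***Reconstruction transition.*** Our main result is the following construction.

**Theorem 1.** *For every odd $L\ge3$ and every $\Lambda\ge1$ there are constants $\varepsilon,\lambda_0,C>0$ and a randomized polynomial-time algorithm with the following property. Suppose that*

$$D\ge\sqrt N,\qquad P\le\varepsilon N,\qquad \lambda_0\le\lambda\le\Lambda\ln N.\tag{2}$$

*Given only $J$ and the integers $D,P$, the algorithm w.h.p. outputs*

*(a) a list of vectors, each equal to some $\pm\xi_\nu$, that misses at most $Pe^{-\lambda/2}$ examples;*

*(b) a matrix $\hat F$ with $\operatorname{err}(\hat F)\le\lambda^Ce^{-m\lambda}$.*

At fixed $\alpha$ and $\alpha_D$, condition (2) is the wedge $\lambda_0\alpha_D/L\le\alpha\le\varepsilon$. The exponent in (b) cannot be improved.

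**Theorem 2.** *Let $\hat F$ be any estimator, which may use all the examples and all their coefficients.*

*(a) With $p=(1-mL/D)^P$,*

$$\mathbb E\operatorname{err}(\hat F)\ge\frac p2-\sqrt{\frac{p\ln(2D)}{2N}}.$$

*For fixed $\lambda$ and $\sqrt N\le D\le N$, the right side is $\frac12e^{-m\lambda}-o(1)$.*

*(b) If $\sqrt N\le D\le N$ and $m\lambda\le x\ln(ND)$ for a fixed $x<1$, then $\operatorname{err}(\hat F)>0$ w.h.p.*

If (2) holds and $m\lambda\ge x\ln(ND)$ for a fixed $x>1$, Theorem 1 allows fewer than one missing example and fewer than one wrong entry. So for $\sqrt N\le D\le cN/\ln N$, with $c=c(L)$ small, exact recovery has a sharp transition at

$$P=\frac{D\ln(ND)}{mL}.$$

For $L=3$ this is $P=\frac23D\ln(ND)$. Below this point the training set does not determine the features. Just above it, the couplings alone yield every feature and every example in polynomial time.

***Signal-to-noise analysis.*** We first give a heuristic explanation of why one known feature leads to others. Take $L=3$ and absorb the signs of the coefficients, so that an example containing $f_a$ reads

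$$\xi=\tfrac12\,(f_a+f_b+f_{b'}-f_af_bf_{b'}),$$

with products taken site by site. If $f_a$ occurs in $n$ examples, the signal part of the local field $Jf_a$ is proportional to

$$g=f_a+\frac1n\sum(f_b+f_{b'}-f_af_bf_{b'}).$$

The Hopfield dynamics keeps only the sign of $g$. Its modulus satisfies

$$n(|g|-1)\approx\sum\,(f_af_b+f_af_{b'}-f_bf_{b'}).\tag{3}$$

Consider multiplication by (3) as an operator on the span of the features other than $f_a$. It sends $f_b$ to $-f_{b'}$ and $f_{b'}$ to $-f_b$. Its eigenvectors with eigenvalues $\pm1$ therefore span the features that occurred together with $f_a$.

The weight (3) has size $\sqrt n$, so on a subspace of dimension $d$ the sampling noise of this operator is of order $\sqrt{nd/N}$. The relevant features lie near the eigenvectors of $J$ with eigenvalues of order $n$ or more. Since $\operatorname{tr}J=P$, there are only $d=O(P/n)$ of these. The noise is thus $O(\sqrt\alpha)$, whatever the value of $n$.

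***Nucleation and growth.*** The proof regards features as vertices and examples as edges of a hypergraph. The algorithm has four steps.

1. *Nucleation.* Some features occur in unusually many examples. They lie near a top eigenspace of $J$ of dimension at most $D^{0.1}$, where fourth cumulants isolate them (appendix C).
2. *Growth.* Each known feature gives, through (3), a subspace of dimension $O(\ln N)$ close to its neighbours. We search this subspace exhaustively (appendix D). The degree may drop only by a bounded factor in one step, but the hypergraph contains paths that descend at this rate from the rare vertices to the bulk (appendix A).
3. *Decoding.* Mixtures of the approximate features are corrected to exact training examples by repeated projection on the range of $J$ (appendix E).
4. *Voting.* Each entry of a feature is read from the examples in which it breaks a tie (appendix E).

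The lower bound counts the entries that never break a tie (appendix F).

Several ingredients are borrowed. Growth from a seed recalls seeded compressed sensing [11], although here the seed is a fluctuation of the unmodified model. We also use the link between high degrees and extreme eigenvalues [12], Gaussian contractions of tensors [13], the projection rule [14], a Friedgut–Kalai–Naor test [15], and two-stage refinement as in community detection [16].

***Discussion.*** Ref. [3] observed that sparse and dense training give nearly the same learning transition. Our algorithm depends on what distinguishes them: the uneven frequencies of the features, and the cubic terms that record which features occurred together. With dense Gaussian coefficients, the law of $J$ depends on $F$ only through $FF^\top$. An algorithm for that case would factorize $FF^\top$ at extensive rank. We neither give one nor prove that none exists.

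Theorem 1(a) also says that, in the region (2), publishing the couplings discloses nearly the whole training set.

The constants and the exponent of the running time are not optimized, and we do not propose the algorithm as a practical one. The theorem covers only the small-load part of the generalization phase. Loads $\alpha>1$, where $J$ has no kernel, remain open.

## References

[1] J. J. Hopfield, Proc. Natl. Acad. Sci. USA **79**, 2554 (1982).

[2] M. Negri, C. Lauditi, G. Perugini, C. Lucibello, E. Malatesta, Phys. Rev. Lett. **131**, 257301 (2023).

[3] S. Kalaj, C. Lauditi, G. Perugini, C. Lucibello, E. M. Malatesta, M. Negri, Physica A **678**, 130946 (2025); arXiv:2407.05658.

[4] R. Kueng, J. A. Tropp, arXiv:1907.13603.

[5] S. Goldt, F. Krzakala, L. Zdeborová, N. Brunel, arXiv:2105.07416.

[6] F. Camilli, M. Mézard, Phys. Rev. E **107**, 064308 (2023); J. Phys. A **57**, 085002 (2024).

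[7] J. Barbier, F. Camilli, J. Ko, K. Okajima, arXiv:2411.01974.

[8] E. Agliari, A. Alessandrelli, P. Duarte Mourão, A. Fachechi, arXiv:2503.06274; A. Alessandrelli, F. Durante, A. Ladiana, A. Lepre, arXiv:2603.19902.

[9] S. Chen, Z. Song, R. Tao, R. Zhang, arXiv:2102.01570.

[10] A. Agarwal, A. Anandkumar, P. Netrapalli, arXiv:1309.1952.

[11] F. Krzakala, M. Mézard, F. Sausset, Y. Sun, L. Zdeborová, Phys. Rev. X **2**, 021005 (2012).

[12] M. Krivelevich, B. Sudakov, Combin. Probab. Comput. **12**, 61 (2003).

[13] T. Ma, J. Shi, D. Steurer, FOCS (2016); T. Schramm, D. Steurer, COLT (2017).

[14] L. Personnaz, I. Guyon, G. Dreyfus, J. Physique Lett. **46**, 359 (1985); I. Kanter, H. Sompolinsky, Phys. Rev. A **35**, 380 (1987).

[15] E. Friedgut, G. Kalai, A. Naor, Adv. Appl. Math. **29**, 427 (2002).

[16] E. Abbe, A. S. Bandeira, G. Hall, IEEE Trans. Inf. Theory **62**, 471 (2016).

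[17] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014).

[18] K. Tikhomirov, *Sample covariance matrices of heavy-tailed distributions*, Int. Math. Res. Not. (2018); arXiv:1606.03557.

[19] A. S. Bandeira, R. van Handel, Ann. Probab. **44**, 2479 (2016).

[20] J. A. Tropp, Found. Comput. Math. **12**, 389 (2012).

## Appendix A: The hypergraph of the examples

### 1. Conventions and quoted results

Constants $C,c>0$ depend only on $L$ and $\Lambda$. The symbol $\delta$ denotes a quantity that can be made smaller than any prescribed constant by taking $\varepsilon$ small, $\lambda_0$ large, and then $N$ large. All three may change from line to line. We choose $\varepsilon$ and $\lambda_0$ after every other constant.

Condition (2) gives $\sqrt N\le D\le P\le N$. Passing to subsequences, we may assume that $\lambda$ is bounded or tends to infinity. We use four known results.

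* **Hypercontractivity** [17]. A polynomial $h$ of degree $k$ in independent uniform signs satisfies $\|h\|_{L^q}\le(q-1)^{k/2}\|h\|_{L^2}$ for $q\ge2$.
* **Sample covariances** ([18], Theorem 1 with eighth moments). Let $X\in\mathbb R^d$ be centered with invertible covariance $\Sigma$, and suppose $\mathbb E(u\cdot X)^8\le B(u^\top\Sigma u)^4$ for all $u$. For $M\ge2d$ independent copies, with probability at least $1-1/d$,
$$\Big\|\frac1M\sum_iX_iX_i^\top-\Sigma\Big\|\le C_B\|\Sigma\|\Big(\frac{\max_iX_i^\top\Sigma^{-1}X_i}{M}+\sqrt{\frac dM}\Big).\tag{A1}$$
* **Independent entries** [19]. Let a symmetric $D\times D$ matrix have independent, symmetrically distributed entries on and above the diagonal, bounded by $2$. If the variances in each row sum to at most $v$, its expected norm is at most $C(\sqrt v+\sqrt{\ln D})$.
* **Gaussian series** [20]. For symmetric $p\times p$ matrices $A_j$ and independent standard Gaussians $\Gamma_j$, we have $\Pr(\|\sum_j\Gamma_jA_j\|\ge u)\le2p\exp\big(-u^2/(2\|\sum_jA_j^2\|)\big)$.

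### 2. Cycles and degrees

The edge $e_\nu$ is the support of $c_\nu$, and $n_k$ is the degree of vertex $k$. Cycles are taken in the vertex–edge incidence graph. A cycle is *short* if it passes through at most four edges; two edges sharing two vertices form one. A cycle *covers* all vertices of its edges. A vertex is *typical* if $\lambda/100\le n_k\le4\lambda$.

Put $I(n)=n\ln(n/\lambda)-n+\lambda$. Since $n_k$ is binomial, its tail beyond $n$, on either side of $\lambda$, is at most $e^{-I(n)}$. Also $\Pr(n_k=n)\ge ce^{-I(n)}/\sqrt n$ for $1\le n=O(\ln N)$. The degrees are negatively associated, so the number of degrees above a given level has variance at most its mean. The same holds below a given level.

Let $d_0$ be the largest integer with $I(d_0)\le0.95\ln D$. Then

$$d_0\ge\lambda,\qquad I(d_0)=(0.95-o(1))\ln D,\qquad \frac{c\ln N}{\ln\ln N}\le d_0\le C\ln N.$$

**Lemma 1.** *There is a constant $\rho\in(0,1)$ such that w.h.p.:*

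*(i) Any $j\le8$ edges cover at least $(L-1)j$ vertices, and there are at most $(\ln N)^C$ short cycles.*

*(ii) All degrees are at most $2d_0$, and at most $D^{0.1}$ of them reach $(1-\rho)d_0$.*

*(iii) The degrees of the atypical vertices sum to at most $De^{-0.8\lambda}$.*

*(iv) $\|\sum_\nu c_\nu c_\nu^\top-\operatorname{diag}(n_k)\|\le(\ln N)^{2/3}$.*

By (i), a connected family of at most eight edges contains at most one cycle. Hence two edges share at most two vertices, two vertices lie in at most two common edges, and distinct short cycles cover disjoint sets.

*Proof.* (i) The expected number of violating families is $O(\lambda^8/D)$. The expected number of short cycles is $O(\lambda^4)$.

(ii) The ratio $I(n)/n$ increases for $n\ge\lambda$. So $I(2d_0)\ge2I(d_0)$, and a union bound applies. Next, $d_0\ln(d_0/\lambda)\le I(d_0)+d_0\le C\ln D$. For small $\rho$, the tangent to $I$ at $d_0$ therefore exceeds $0.94\ln D$ at the point $(1-\rho)d_0$. By convexity this point lies above $\lambda$, and $I$ exceeds $0.94\ln D$ there. Apply Markov's inequality.

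(iii) The mean of the sum is at most $De^{-0.9\lambda}$. If $\lambda\to\infty$, use Markov's inequality. If $\lambda$ is bounded, resampling one edge changes the sum by $O(1)$, so its variance is $O(D)$.

(iv) Condition on the edges and order the vertices in each. Split the matrix into $\binom L2$ parts, one for each pair of positions in an edge. Within a part the products of signs are independent. By [19], each part has expected norm $O(\sqrt{\ln N})$. ∎

### 3. From the rare vertices to the bulk

Put $K=40000L$. A *seed* is a vertex of degree $d_0$. An edge $e\ni a$ is *open at $a$* if $n_a\ge\lambda/100$ and every $b\in e\setminus\{a\}$ satisfies two conditions: $n_b\ge n_a/K$, and no other edge contains both $a$ and $b$. Seeds are *reachable*, and so are all vertices of an edge that is open at a reachable vertex.

**Lemma 2.** *W.h.p. there is a set $\mathcal C$ of reachable typical vertices that misses at most $De^{-0.7\lambda}$ vertices. At most $5\lambda De^{-0.7\lambda}$ edges are not contained in $\mathcal C$.*

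*Proof. The bulk.* We claim that w.h.p. every set of size $s\in[De^{-0.7\lambda},D/2]$ is crossed by at least $c\lambda s$ edges.

If $s/D$ is below a small constant, the mean number of crossing edges is at least $0.9\lambda s$. The probability of falling below one hundredth of the mean is then at most $e^{-0.84\lambda s}$. There are at most $(eD/s)^s\le e^{(1+0.7\lambda)s}$ such sets. The union bound tends to zero because $\lambda\max(1,De^{-0.7\lambda})\to\infty$. For larger $s$ the mean is at least $c\lambda D$, which beats the $2^D$ choices. This proves the claim.

Delete the edges that contain an atypical vertex or share two vertices with another edge. By Lemma 1, a set as above loses at most $3s$ crossing edges, so it is still crossed. Thus no union of components of the remaining hypergraph has size in $[De^{-0.7\lambda},D/2]$. It follows that the largest component $\mathcal C$ misses at most $De^{-0.7\lambda}$ vertices. The bound on edges follows from Lemma 1(iii).

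The remaining edges are open at all their vertices. It therefore suffices to reach one vertex of $\mathcal C$. For this we show that at least $\lfloor D/\lambda^4\rfloor$ typical vertices are reachable.

*Degree classes.* Define $d_{j+1}=\lceil d_j/(400L)\rceil$ as long as $d_j\ge400L\lambda$. This gives $O(\ln\ln N)$ levels, all at least $\lambda$. Since $I(n)/n$ increases,

$$\sum_{j\ge1}I(d_j)\le\frac{\ln D}{100L}.$$

The $j$-th class consists of the vertices of degree $d_j$, and we append the typical vertices as a last class. From one class to the next, the degree drops by a factor of at most $K$. The size of the $j$-th class is a difference of two tail counts. By Chebyshev's inequality it is w.h.p. at least half its mean, which is at least $D^{0.05-o(1)}$.

Our model arises by drawing the vertices of each edge with replacement and conditioning on no repetition. That event has probability at least $e^{-L\lambda}\ge N^{-C}$. We may therefore work with replacement, provided the failure probability is at most $e^{-D^c}$. We fix a degree sequence with the class sizes above and with the properties in Lemma 1(ii),(iii).

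The edges now form a uniform partition of the half-edges into groups of $L$, which we reveal gradually. A vertex is *fresh* if none of its half-edges has been revealed. It is *active* if it is typical, known to be reachable, and has exactly one revealed half-edge.

*Descent.* Perform $\lceil D^{0.04}\rceil$ trials. A trial starts at a fresh seed and reveals all remaining edges at the current vertex. It continues if the other $L-1$ vertices of the first new edge are distinct, were fresh, belong to the next class, and avoid the other new edges. That edge is then open, and we move to one of these vertices.

Each trial reveals at most $(\ln N)^C$ half-edges, so every class remains almost entirely fresh. Given the past, a trial ends at a new active vertex with probability at least

$$c\prod_{j\ge1}\big(ce^{-I(d_j)}/\sqrt{d_j}\big)^{L-1}\ge D^{-0.01-o(1)}.$$

It touches an earlier active vertex with probability at most $D^{-0.9}$. By binomial tail bounds, outside an event of probability $e^{-D^c}$, at least $D^{0.025}$ trials succeed and at most $D^{0.01}$ touch an active vertex. At least $D^{0.02}$ active vertices then remain.

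*Spreading.* For $\lfloor D/\lambda^4\rfloor$ steps, pick an active vertex and reveal its remaining edges. Throughout, at most $CD/\lambda^2$ half-edges belong to vertices that are atypical or not fresh. With conditional probability at least $1-C/\lambda^2$, all vertices met in a step are therefore distinct, fresh and typical. The number of active vertices then grows by at least $\lambda/100$. Otherwise it falls by at most $5L\lambda$.

The first $D^{0.01}$ steps cannot exhaust the active vertices. Exhaustion at a later step $s$ requires more than $s/(1000L)$ bad steps, which has probability at most $e^{-cs}$. So all steps can be performed, and each uses a different reachable typical vertex. ∎

### 4. Relations among Fourier supports

Let $\mathcal S$ consist of all singletons and all odd subsets of edges. A *relation* is a family of four distinct members of $\mathcal S$ with empty symmetric difference.

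**Lemma 3.** *Under Lemma 1(i), at most $C$ relations cover two given vertices, and at most $C(n_k+1)$ cover the vertex $k$.*

*Proof.* We show that the union of a relation lies in one edge or is covered by one short cycle. Both bounds then follow.

The members are distinct and of odd size, so no proper non-empty subfamily has empty symmetric difference. Each singleton member lies in a larger member, and each larger member lies in a unique edge. These edges, at most four, form a connected family by minimality.

Suppose there are at least two of them, and that one, $e$, meets the others only in a vertex $v$. Take the larger members inside $e$ together with the singleton members inside $e\setminus\{v\}$. Their symmetric difference is contained in $\{v\}$, and equals $\{v\}$ by minimality. Their number is therefore odd. It exceeds one, so it is three. The fourth member is then $\{v\}$, which leaves no member for a second edge, a contradiction.

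Hence each edge meets the others in at least two vertices. A connected family with this property and at most one cycle is a cycle. ∎

## Appendix B: The spectral subspaces of the couplings

### 1. Neurons as samples

Fix coefficients satisfying Lemmas 1 and 2. We view $f_k$ and $\xi_\nu$ as functions on $\{\pm1\}^D$, evaluated at the independent rows of $F$. Expectations, the $L^2$ norm $\|\cdot\|$ and the Fourier coefficients $\hat h(S)$ refer to the uniform measure. We abbreviate $h_k=\hat h(\{k\})$.

The Fourier expansion of majority [17] gives

$$\xi_\nu=m\sum_kc_{\nu k}f_k+R_\nu,$$

where $R_\nu$ is supported on odd subsets of $e_\nu$ of size at least three. The coefficient of $e_\nu$ itself is non-zero. The coefficient of a triple $\{a,b,b'\}\subseteq e_\nu$ is $-\frac m{L-2}c_{\nu a}c_{\nu b}c_{\nu b'}$.

By Lemma 1(i), the $f_k$ and the $R_\nu$ are mutually orthogonal, and $\|R_\nu\|^2=\kappa^2:=1-Lm^2>0$. Let $G$ be their span, and let $H\subset G$ be the span of the $\xi_\nu$. The covariance of the examples is

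$$\Sigma_{\nu\mu}=m^2c_\nu\cdot c_\mu+\kappa^2\mathbf 1_{\nu=\mu}.\tag{B1}$$

Take three disjoint blocks $I_0,I_1,I_2$ of $N'=\lfloor N/3\rfloor$ neurons. Let $\langle h,h'\rangle_j$ be the average of $hh'$ over $I_j$. Projections $\Pi$ and distances refer to $\langle\cdot,\cdot\rangle_0$. Put $\eta_{k\nu}=\langle\xi_\nu,f_k\rangle_0-mc_{\nu k}$.

**Lemma 4.** *There is a constant $s_0>0$ such that w.h.p. over the rows in $I_0$:*

*(i) $|\langle h,h'\rangle_0-\mathbb Ehh'|\le\delta\|h\|\|h'\|$ for all $h,h'\in G$.*

*(ii) If $u\in\mathbb R^{I_0}$ is supported on $sN'$ sites, then $\|\Pi_Gu\|_0\le(Cs^{1/4}+\delta)\|u\|_0$.*

*(iii) $|\eta_k|^2=\sum_\nu\eta_{k\nu}^2\le4\varepsilon$ for every $k$.*

*(iv) Let $\zeta$ be the majority of $L$ distinct signed features. If $h\in H$ agrees with $\zeta$ on all but $s_0N'$ sites of $I_0$, then $h=\zeta=\pm\xi_\nu$ as functions, for some $\nu$.*

*Proof.* (i) Apply (A1) to the isotropic vector with coordinates $f_k$ and $R_\nu/\kappa$. Its coordinates are bounded and its dimension is at most $2\varepsilon N$. Hypercontractivity gives the moment condition. The error is $C\sqrt\varepsilon$.

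(ii) For a fixed 1-Lipschitz function $\chi:\mathbb R\to[0,1]$, we have

$$\sup_{h\in G,\ \|h\|\le2}\big|\langle\chi(h),1\rangle_0-\mathbb E\chi(h)\big|\le\varepsilon^{1/3}\tag{B2}$$

on the event (i), up to an exponentially small probability. To see this, apply Hoeffding's inequality on a $\sqrt\varepsilon$-net, which has at most $e^{C\varepsilon N\ln(1/\varepsilon)}$ points, and extend by (i).

Take $\chi(x)=\min(x^2/T^2,1)$ with $T\ge2$. For $\|h\|=1$, the bounds (i), (B2) and $\mathbb Eh^4\le C$ control the average of $(h^2-T^2)_+$ over $I_0$. For any set $S$ of $sN'$ sites, this gives

$$\|h\mathbf 1_S\|_0^2\le T^2(s+\varepsilon^{1/3})+C/T^2+C\sqrt\varepsilon .$$

Optimize $T$ for each of the $N'$ values of $s$, and use duality.

(iii) The vector $\eta_k$ is an average of $N'$ independent centered vectors, with squared norm at most $4P$ and covariance at most $\Sigma$. Hence $\mathbb E|\eta_k|^2\le P/N'$. Since $\operatorname{tr}\Sigma^2\le CP\ln N$,

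$$\operatorname{Var}|\eta_k|^2\le\frac{16P^2}{N'^3}+\frac{2\operatorname{tr}\Sigma^2}{N'^2}\le\frac{C\ln N}N.$$

The quantity $|\eta_k|^2$ is a polynomial of bounded degree in $F$. Its fourth central moment is therefore $O(N^{-2}\ln^2N)$, which suffices for a union bound over $k$.

(iv) A non-zero function of degree at most $L$ is non-zero with probability at least $2^{-L}$. Fix $\zeta$ and a set of at least $N'/2$ sites, and expose these sites one at a time. Consider the subspace of $H+\mathbb R\zeta$ that vanishes on the exposed sites. Until it is trivial, it loses a dimension at each step with probability at least $2^{-L}$. It ends up trivial except with probability $e^{-cN}$.

For small $s_0$, this beats the number of choices of $\zeta$ and of the $s_0N'$ omitted sites. So $h=\zeta$. Comparing coefficients of degree $L$ shows that $\zeta$ is a multiple of a single $\xi_\nu$. ∎

From now on we fix rows in $I_0$ with these properties. We also assume (B2) for $\chi(x)=\min(1,||x|-1|)$.

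### 2. Features as approximate eigenvectors

By Lemma 4(i), an element of $G$ is determined by its values on $I_0$. Define

$$Av=\sum_\nu\langle\xi_\nu,v\rangle_0\,\xi_\nu\qquad(v\in\mathbb R^{I_0}).$$

The value of $Av$ at any neuron $i$ is $\frac N{N'}\sum_{j\in I_0}J_{ij}v_j$. So the algorithm knows $A$ and its range $H$, and it can extend any element of $H$ from $I_0$ to all neurons.

For $t>0$, let $V_t\subseteq H$ be spanned by the eigenvectors of $A$ with eigenvalue at least $t$, and let $\Pi_t$ be its projector. Any $h\in V_t$ equals $\sum_\nu y_\nu(h)\xi_\nu$ with $y_\nu(h)=\langle\xi_\nu,A^+h\rangle_0$, where $A^+$ is the pseudo-inverse. Since $\operatorname{tr}A=P$ and $|y(h)|^2=\langle h,A^+h\rangle_0$,

$$\dim V_t\le\frac Pt,\qquad|y(h)|\le\frac{\|h\|_0}{\sqrt t},\qquad\max_\nu|y_\nu(h)|\le\frac{\|h\|_0}t.\tag{B3}$$

In particular, the nonlinear part $\sum_\nu y_\nu R_\nu$ of $h$ has norm at most $\|h\|_0/\sqrt t$, and its Fourier coefficients are at most $\|h\|_0/t$.

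**Lemma 5.** *Let $\theta_k=m^2n_k$. If $t\le(1-\rho/2)\theta_k$, then*

$$\|f_k-\Pi_tf_k\|_0\le\frac C{\sqrt{n_k}},\qquad\|\Pi_tf_k-\theta_kA^+\Pi_tf_k\|_0\le\frac{C\sqrt{n_k}}t.$$

*Proof.* Write $Xy=\sum_\nu y_\nu\xi_\nu$, so that $XX^*=A$. Then

$$(A-\theta_k)f_k=m\sum_{\nu:\,k\in e_\nu}(c_{\nu k}\xi_\nu-mf_k)+X\eta_k.$$

Two terms of the sum are orthogonal in $L^2$ unless their edges share a second vertex. The sum therefore has norm at most $C\sqrt{n_k}$.

For the first bound, invert $A-\theta_k$ on $V_t^\perp$. The inverse has norm at most $2/(\rho\theta_k)$, and $\|(1-\Pi_t)X\|\le\sqrt t$. For the second bound, apply $A^+\Pi_t$, and use $\|A^+\Pi_t\|\le1/t$ and $\|A^+\Pi_tX\|\le t^{-1/2}$. ∎

### 3. Correcting and testing a candidate

Let $\sigma(x)=\max(-1,\min(1,2x))$, applied site by site.

**Lemma 6.** *There is a constant $r_0>0$ with the following property. Let $E\subseteq H$ be a subspace, and let $v\in\{\pm1\}^{I_0}$ be at distance $\Delta\le r_0/2$ from $E$. Then $h\mapsto\Pi_E\sigma(h)$ is a $\frac12$-contraction of the ball of radius $r_0$ around $v$. Its fixed point $g$ satisfies*

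$$\|g-v\|_0\le2\Delta,\qquad\|g-\Pi_Ev\|_0\le(C\sqrt\Delta+\delta)\Delta.$$

*Proof.* We have $\sigma(h)=v$ wherever $|h-v|\le\frac12$. For $h,h'$ in the ball, $\sigma(h)-\sigma(h')$ is thus supported on at most $8r_0^2N'$ sites, and its norm is at most $2\|h-h'\|_0$. Lemma 4(ii) gives the contraction for small $r_0$.

The center moves by $\Delta$, so the ball is preserved and $\|g-v\|_0\le2\Delta$. Finally, $g-\Pi_Ev=\Pi_E(\sigma(g)-v)$, where $\sigma(g)-v$ has norm at most $4\Delta$ and is supported on at most $16\Delta^2N'$ sites. Apply Lemma 4(ii) again. ∎

Fix $0<r\le0.1$ with $2\sqrt L\,r\le r_0$ and $2Lr^2\le s_0$.

**Lemma 7.** *There is a constant $r_1\in(0,r)$ such that the following holds for $t\ge m^2\lambda/(200K)$. Every $h\in V_t$ with $\||h|-1\|_0\le r_1$ is within distance $r$ of some $\pm f_k$.*

*Proof.* By (B3), $h$ is within $\delta$ of its linear part $\ell=\sum_ku_kf_k$, and $|u|\le2$. By (B2), $\mathbb E\min(1,||\ell|-1|)\le r_1+\delta$. Pointwise,

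$$(\ell^2-1)^2\le\min(1,||\ell|-1|)\,(1+|\ell|)^4.$$

The Cauchy–Schwarz inequality therefore gives

$$(|u|^2-1)^2+2\Big(|u|^4-\sum_ku_k^4\Big)=\mathbb E(\ell^2-1)^2\le C\sqrt{r_1+\delta}.$$

For small $r_1$, both $|u|^2$ and $\max_ku_k^2$ are thus as close to $1$ as we wish. ∎

The algorithm keeps a list of approximate features. A submitted vector $h$ is added if $\||h|-1\|_0\le r_1$ and if $h$ is farther than $\frac12$ from every listed vector and its negative. All submitted vectors will lie in spaces $V_t$ allowed by Lemma 7.

Distinct signed features are at distance at least $1.3$. The listed vectors are therefore within $r$ of distinct features, up to sign, and there are at most $D$ of them. Once a vector within $r_1$ of $\pm f_k$ has been submitted, $k$ is represented in the list. We then say that $k$ is *listed*.

## Appendix C: Nucleation

**Lemma 8.** *W.h.p. all seeds can be listed in polynomial time.*

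*Proof. A small subspace.* Take $t=(1-\rho/2)m^2d_0$. The non-zero eigenvalues of $A$ are those of the matrix $(\langle\xi_\nu,\xi_\mu\rangle_0)$, which is at most $(1+\delta)\Sigma$. By (B1), Lemma 1(ii),(iv) and Weyl's inequality, $p=\dim V_t\le D^{0.1}$. Choose an orthonormal basis $\phi_1,\dots,\phi_p$ of $V_t$.

*Bounding the cumulant.* Let $\mathcal K$ be the fourth joint cumulant under the uniform measure. We claim that

$$\sum_{i,j,l}\mathcal K(\phi_i,\phi_j,\phi_l,h)^2\le C\|h\|^2\qquad(h\in G).\tag{C1}$$

On four characters indexed by $\mathcal S$, the cumulant is $-2$ if they are all equal, $1$ if they form a relation, and $0$ otherwise.

Put $\omega_S=1$ for singletons and $\omega_S=1/t$ for larger sets. By (B3), the matrix with entries $\omega_S^{-1/2}\hat\phi_i(S)$ has norm at most $C$. Three members of a relation determine the fourth, so the left side of (C1) is at most

$$C\sum_S\hat h(S)^2\Big(1+\sum_{\text{relations }\{S,S_1,S_2,S_3\}}\omega_{S_1}\omega_{S_2}\omega_{S_3}\Big).$$

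If $|S|\ge3$, the inner sum has at most $C$ terms by Lemma 3. If $S$ is a singleton, it has at most $Cd_0$ terms. Each of these is at most $1/t$, since a relation cannot consist of singletons. This proves (C1).

*Random contraction.* Draw independent standard Gaussians $\Gamma_{ij}$, and form the $p\times p$ matrix

$$Y=\sum_{i,j}\Gamma_{ij}\,\mathcal K(\phi_i,\phi_j,\cdot,\cdot).$$

By (C1) and [20], $\|Y\|\le C\sqrt{\ln N}$ with probability at least $3/4$.

Let $a$ be a seed. By Lemma 5 there is a unit vector $v\in V_t$ within $\delta$ of $f_a$. Since $f_a^2=1$, we have $\mathcal K(f_a,f_a,h,h')=-2h_ah'_a$. Hypercontractivity and Lemma 4(i) then give $\|\mathcal K(v,v,\cdot,\cdot)+2vv^\top\|\le\delta$.

Put $Z=v^\top\Gamma v$ and write $Y=Z\,\mathcal K(v,v,\cdot,\cdot)+Y'$. The matrix $Y'$ is independent of the standard Gaussian $Z$, and $\|Y'\|\le C\sqrt{\ln N}$ with probability at least $1/2$. For a large constant $B$, with probability at least $N^{-B^2}$ this bound holds together with $Z\ge B\sqrt{\ln N}$. In that case

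$$\|Y/Z+2vv^\top\|\le\delta+C/B,$$

so the lowest eigenvector of $Y$ is within $r_1/2$ of $\pm f_a$. Submitting the lowest eigenvector of each of $\lceil N^{B^2+1}\rceil$ independent draws lists every seed w.h.p.

*Estimating the cumulant.* The algorithm uses the empirical moments on $I_1$, whose rows are independent of the $\phi_i$. By hypercontractivity, w.h.p. every entry of the cumulant tensor is obtained within $N^{-0.4}$. W.h.p. all the Gaussians drawn are also at most $\ln N$ in modulus. Each $Y$ then changes in norm by at most $p^3N^{-0.4}\ln N=o(1)$. ∎

## Appendix D: Growth

### 1. The procedure

Run the following steps for every listed vector $h_*$, including those added along the way. Do so for every integer $n\in[\lambda/100,2d_0]$, every $\beta\in[0,2]\cap n^{-2}\mathbb Z$ and each $j\in\{1,2\}$.

1. Set $t=m^2n/(2K)$ and $d=\lceil P/t\rceil$. Starting from $h_*$, iterate $h\mapsto\Pi_t\sigma(h)$ for $N$ steps, and call the result $g$. Put $U=\{h\in V_t:\langle h,g\rangle_0=0\}$.
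2. Let $(\phi_l)$ be an orthonormal basis of $V_t$, and let $\mathcal E$ be the event $\sum_l\phi_l^2\le n^{1/4}d$. Let $\psi$ be $n(|g|-\beta)$, clipped to $[-n^{3/4},n^{3/4}]$ and multiplied by $\mathbf 1_{\mathcal E}$.
3. Define the symmetric operator $M$ on $U$ by $\langle h,Mh'\rangle_0=\langle\psi h,h'\rangle_j$. Let $W$ be spanned by its eigenvectors with eigenvalues of modulus at least $\tau$, a small constant fixed below.
4. If $\dim W\le Ln$, submit an $(r_1/2)$-net of the ball of radius $2$ in $W$.

Each net has at most $C^n\le N^C$ points, so the total time is polynomial.

**Lemma 9.** *W.h.p., whenever a vertex $a$ is listed, the procedure lists all vertices of every edge open at $a$.*

To prove this, fix $a$ with $n=n_a\ge\lambda/100$. The procedure is unaffected by the sign of $h_*$, so suppose that $h_*$ is near $f_a$. By Lemmas 5 and 6, the iteration ends within $2^{-N}$ of a fixed point that depends only on $a$, the coefficients and the rows in $I_0$.

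We analyze this fixed point in place of $g$. The replacement perturbs $U$, the values of $\psi$ and $M$ by at most $N^C2^{-N}$, which the estimates below absorb. In particular, the history of the search creates no dependence on $I_1$ or $I_2$.

### 2. The weight

Lemmas 5 and 6 give

$$\|g-f_a\|_0\le C/\sqrt n,\qquad\|g-\Pi_tf_a\|_0\le\delta/\sqrt n.\tag{D1}$$

They also give $\|\theta_aA^+g-f_a\|_0\le C/\sqrt n$. Taking the scalar product with $\xi_\nu$ and using Lemma 4(iii), we obtain

$$|n\,y_\nu(g)-c_{\nu a}/m|\le\delta\quad\text{for every }\nu.\tag{D2}$$

For a unit vector $h\in U$ we have $h_a=\langle h,f_a\rangle_0-y(h)\cdot\eta_a$ and $\langle h,f_a\rangle_0=\langle h,\Pi_tf_a-g\rangle_0$. By (B3) and (D1),

$$|h_a|\le\delta/\sqrt n.\tag{D3}$$

Write $g=g_af_a+w$, so that $w_a=0$ and $\|w\|+|g_a-1|\le C/\sqrt n$. Choose $\beta$ within $n^{-2}$ of $g_a$.

On the event $\mathcal E\cap\{|w|\le\frac12n^{-1/4}\}$ we have $|g|=g_a+f_aw$, and no clipping occurs. By hypercontractivity, $\sqrt n\,w$ and $d^{-1}\sum_l\phi_l^2$ have bounded moments of every fixed order. The complement of this event therefore has probability smaller than any fixed power of $1/n$. By Hölder's inequality, for each fixed $q$,

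$$\|\psi-nf_aw\|_{L^q}\le C_q/n,\qquad\|\psi\|_{L^q}\le C_q\sqrt n.\tag{D4}$$

### 3. The noise

Pad the vector $(\phi_l)$ with independent uniform signs to obtain $z\in\mathbb R^d$. With $\psi_\pm$ the positive and negative parts of $\psi$, set

$$X^\pm=(1+\psi_\pm/\sqrt n)^{1/2}\,\mathbf 1_{\mathcal E}\,z.$$

These vectors are centered, because $z$ is odd and the prefactor is even under a global sign change. Their covariances lie between $\frac12\mathrm{Id}$ and $C\,\mathrm{Id}$. By (D4) and hypercontractivity, their one-dimensional marginals have bounded eighth moments. Moreover $|X^\pm|^2\le4\sqrt n\,d$, and

$$\psi zz^\top=\sqrt n\,\big(X^+X^{+\top}-X^-X^{-\top}\big).$$

Apply (A1) to both vectors on $I_j$, and recall that $d/N\le C\varepsilon/n$. With probability at least $1-2/d$, all unit vectors $h,h'\in V_t$ satisfy

$$|\langle\psi h,h'\rangle_j-\mathbb E\psi hh'|\le C\sqrt n\Big(\frac{\sqrt n\,d}N+\sqrt{\frac dN}\Big)\le C\sqrt\varepsilon.\tag{D5}$$

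The two blocks are independent, so (D5) fails for both with probability at most $4/d^2\le CD^{-2}\ln^2N$. Hence, w.h.p., for every $a$ it holds for at least one $j$.

### 4. The signal

Define a bilinear form on $G$ by

$$Q(h,h')=-\frac1{L-2}\sum_{\nu:\,a\in e_\nu}\ \sum_{\substack{b,b'\in e_\nu\setminus\{a\}\\ b\ne b'}}c_{\nu b}c_{\nu b'}\,h_bh'_{b'}.$$

Its rank is at most $Ln$. Its norm is at most $2$, since each $b$ shares at most two edges with $a$. We claim that, for unit vectors $h,h'\in U$,

$$|n\,\mathbb E[f_awhh']-Q(h,h')|\le\delta.\tag{D6}$$

Write $h=h_af_a+\ell+R$, where $\ell$ is the rest of the linear part and $R$ is the nonlinear part. Decompose $h'$ in the same way. There are four kinds of terms.

* Terms containing $h_a$ or $h'_a$ contribute at most $Cn\|w\|\delta/\sqrt n\le\delta$. Here we use (D3), Hölder's inequality and hypercontractivity.
* The term $RR'$ contributes at most $Cn\|w\|\|R\|\|R'\|\le C/\sqrt n$, by (B3).
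* The term $\ell R'$ contributes
$$n\sum_{k\ne a}\sum_{|S|\ge3}h_k\,\hat h'(S)\,\hat w(T),\qquad T=S\,\triangle\,\{a,k\}.$$
In each non-zero summand, $\{a\},\{k\},S,T$ form a relation. By Lemma 3, each $k$ and each $T$ occurs in at most $C$ summands. Since $|\hat h'(S)|\le C/n$, the Cauchy–Schwarz inequality bounds the total by $C\|\ell\|\|w\|\le C/\sqrt n$. The term $R\ell'$ is treated in the same way.
* Since $w_a=0$, the term $\ell\ell'$ contributes $n\sum\hat w(\{a,b,b'\})h_bh'_{b'}$, summed over distinct $b,b'\ne a$. By (D2), its matrix has the same support as that of $Q$, with entries differing by at most $\delta$. Each row has at most $2L$ non-zero entries, so the difference has norm at most $\delta$.

This proves (D6).

### 5. Finding the neighbours

By (D4)–(D6), the form $\langle h,Mh'\rangle_0$ differs from $Q$ on $U$ by at most $\delta$ in norm. Once $\delta<\tau$, it follows that $\dim W\le Ln$.

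Let $e_\nu$ be open at $a$, and let $b\in e_\nu\setminus\{a\}$. The vertices of $e_\nu\setminus\{a\}$ index an isolated block of $Q$, with eigenvalues $-1$ and $1/(L-2)$. So there is a linear combination $u$ of their features with $\|u\|\le C$ and $Q(h,u)=h_b$ for all $h\in G$.

These vertices have degree at least $n/K$, so Lemma 5 places their features within $\delta$ of $V_t$. Their overlaps with $g$ are at most $\delta$, so they are also within $\delta$ of $U$. For every unit $h\in U$ we now have

$$\langle h,M\Pi_Uu\rangle_0=Q(h,u)+O(\delta)=\langle h,f_b\rangle_0+O(\delta).$$

Hence $\|M\Pi_Uu-f_b\|_0\le\delta$. The component of $M\Pi_Uu$ orthogonal to $W$ has norm at most $C\tau$.

Fix $\tau$ so that $C\tau\le r_1/4$. Then $f_b$ is within $r_1/2$ of $W$, and some point of the net is within $r_1$ of $f_b$. This proves Lemma 9. ∎

## Appendix E: Proof of Theorem 1

### 1. Decoding the examples

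By Lemmas 2, 8 and 9, w.h.p. every vertex of $\mathcal C$ is listed. Rounding a listed vector to signs gives its feature, up to a global sign, on all but $r^2N'$ sites of $I_0$.

For every choice of $L$ rounded vectors and $L$ signs, form their majority $\zeta'$. It differs from the corresponding true mixture $\zeta$ on at most $Lr^2N'$ sites. Starting from $\zeta'$, iterate $h\mapsto\Pi_H\sigma(h)$ for $N$ steps and round the result to signs. Accept the outcome if it lies in $H$ and differs from $\zeta'$ on at most $Lr^2N'$ sites.

If $\zeta=\pm\xi_\nu$, Lemma 6 with $\Delta=0$ shows that the outcome is $\zeta$, and it is accepted. Conversely, an accepted outcome differs from $\zeta$ on at most $s_0N'$ sites. By Lemma 4(iv), it equals $\zeta$ and is a training example up to sign.

We extend the accepted vectors to all neurons and keep one from each pair $\pm\xi_\nu$. This recovers every example whose edge lies in $\mathcal C$, together with its coefficients relative to the listed features. By Lemma 2, at most $5\lambda De^{-0.7\lambda}\le Pe^{-\lambda/2}$ examples are missed. This proves (a).

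### 2. Voting

At each neuron we make two rounds of estimates from the recovered examples.

1. Estimate $f_b$ by the sign of $\sum_\mu c_{\mu b}\xi_\mu$.
2. For each $k$, let an edge $e_\nu\ni k$ cast the vote $c_{\nu k}\xi_\nu$ if the first-round estimates of its other $L-1$ terms sum to zero. Output the majority of these votes.

Ties and unlisted columns are filled arbitrarily.

Call $k\in\mathcal C$ *safe* if every edge containing $k$ or a neighbour of $k$ lies in $\mathcal C$. Degrees in $\mathcal C$ are at most $4\lambda$, so by Lemma 2 all but $C\lambda^2De^{-0.7\lambda}\le De^{-m\lambda}$ vertices are safe. For a safe vertex, the output is the same as if all examples had been recovered. It then depends on a single row of $F$, and we can bound its error probability without conditioning on the earlier stages.

Fix a safe $k$ and a neuron. Set aside the edges at $k$ that lie on a short cycle; there are at most four. Call any other edge $e_\nu\ni k$ *pivotal* if its other $L-1$ terms sum to zero. These events are independent and have probability $m$. Call $e_\nu$ *spoiled* if, for some $b\in e_\nu\setminus\{k\}$,

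$$\sum_{\mu\ne\nu}c_{\mu b}\,\xi_\mu f_b\le1.$$

This sum has at least $\lambda/100-1$ non-zero terms. All but at most two of them are independent signs of mean $m$. So an edge is spoiled with probability at most $Le^{-c\lambda}$.

For different $\nu$, the spoiling events depend on disjoint sets of coordinates, since a common coordinate would close a short cycle through $e_\nu$. For a large constant $B$, the probability of $B$ or more spoiled edges is therefore at most $(4\lambda Le^{-c\lambda})^B\le e^{-\lambda}$.

An unspoiled edge votes exactly when it is pivotal, and its vote is then correct. An error thus requires at least $B$ spoiled edges or at most $2B+4$ pivotal ones. Its probability is at most

$$e^{-\lambda}+C\lambda^{2B+4}(1-m)^{n_k}.$$

Over the coefficients, $\mathbb E(1-m)^{n_k}=(1-mL/D)^P\le e^{-m\lambda}$. If $\lambda\to\infty$, Markov's inequality gives (b), at the cost of one more power of $\lambda$. If $\lambda$ is bounded, $D^{-1}\sum_k(1-m)^{n_k}$ concentrates by bounded differences. Given the coefficients, the fraction of wrong safe entries concentrates because the rows are independent. This again gives (b). ∎

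## Appendix F: Proof of Theorem 2

Call the entry $(i,k)$ *free* if, in every example containing $k$, the other $L-1$ terms at neuron $i$ have a non-zero sum. This sum is even, so flipping a free entry changes no example. Being free depends only on the coefficients and the other columns, and it has probability $p=(1-mL/D)^P$. We condition throughout on the internal randomness of the estimator.

### 1. The error rate

Let column $k$ have $u_k$ free entries. Given the coefficients, the other columns and the examples, these entries are independent uniform signs, while $\hat F$ is fixed.

The Hamming distance from $f_k$ to each of the $2D$ signed columns of $\hat F$ is then at least a $\mathrm{Bin}(u_k,\frac12)$ variable. By the sub-Gaussian maximal inequality, the expected minimum of these distances is at least

$$\frac{u_k}2-\sqrt{\frac{u_k\ln(2D)}2}.$$

Since $\mathbb Eu_k=Np$, Jensen's inequality and a sum over $k$ give (a).

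### 2. Exact recovery

An estimator may ignore examples, so we can assume $m\lambda=(x+o(1))\ln(ND)$ with $0<x<1$. Lemma 1 still applies, since its proof does not use the bound on $P/N$. Put $n=\lfloor(1-m)\lambda\rfloor$. Using $m\le\frac12$ and $ND\le D^3$,

$$I(n)=\lambda\,[m+(1-m)\ln(1-m)]+O(1)\le(1-\ln2)\,m\lambda+O(1)\le0.93\ln D.$$

By the variance bound in appendix A, w.h.p. at least $De^{-I(n)}N^{-o(1)}$ vertices have degree at most $n$. Discard those covered by short cycles, and greedily select vertices at mutual distance at least three. This loses only a factor $(\ln N)^C$.

The entries of the selected columns are free independently, each with probability at least $(1-m)^n$. The expected number of free entries is at least

$$NDe^{-I(n)}(1-m)^nN^{-o(1)}=NDe^{-m\lambda}N^{-o(1)}\to\infty.$$

Fix an integer $B$. W.h.p. the selected columns contain at least $B$ free entries. Condition on the coefficients and on all entries of $F$ except the first $B$ of these. The selected vertices share no edge, so the $2^B$ equally likely completions produce the same examples.

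W.h.p. distinct signed columns of $F$ are at Hamming distance at least $N/3$. In that case no two completions are related by a signed permutation of the columns. The estimator therefore succeeds with probability at most $2^{-B}+o(1)$. Since $B$ is arbitrary, (b) follows. ∎
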